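\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\co{\operatorname{co}}
\def\cco{\overline{\operatorname{co}}}
\def\dist{\operatorname{dist}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Infinitely many final constraints]{Piecewise continuous controls and the Pontryagin principle with infinitely many final constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Pontryagin principle for an ordinary differential equation in a Banach space when a final equality constraint has infinite-dimensional values. The finite codimension condition which is used for measurable controls does not suffice for piecewise continuous ones. We allow the discontinuities to accumulate on a finite set $Z$. For a strictly differentiable constraint and data which are bounded and equicontinuous at $Z$, the principle holds if the velocities available at the instants of $Z$, transported to the constraint, form a set of finite codimension. For a separable control space, and in the absence of an abnormal multiplier, no weaker condition on these velocities suffices. No accumulation is needed, under the same kind of assumptions, when the vector field is quadratic in a control which ranges over a ball. This is false for cubic vector fields.
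\end{abstract}
\maketitle

\section{Introduction}
For a finite set $Z\subset[0,T]$ we consider the following problem of Bolza.
\[
({\mathcal B}_Z)
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u):=\int_0^T f^0(t,x(t),u(t))dt + g^0(x(T)) \\
{\rm subject \;  to} & x \in C^0([0,T], \Omega),\; u \in PC^0_Z([0,T], U)\\
 & x'(t) = f(t,x(t), u(t)), \; x(0) = \xi_0\\
 & \forall \alpha = 1,\dots,m, \; \; g^{\alpha}(x(T)) \geq 0\\
 & \forall \beta = 1,\dots, q, \; \; h^{\beta}(x(T)) = 0\\
 & k(x(T))=0.
\end{array}\right.
\]
Here $E$ and $Y$ are real Banach spaces, $\Omega\subset E$ is open, $\xi_0\in\Omega$, and $U$ is a nonempty metric space. The mappings $f^0$ and $f$ send $[0,T]\times\Omega\times U$ into $\R$ and $E$, the $g^\alpha$ and $h^\beta$ are real functions on $\Omega$, and $k:\Omega\to Y$. The controls of $PC^0_Z$ are piecewise continuous away from $Z$, so their discontinuities can accumulate only on $Z$; see Section 2.

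When $Z=\emptyset$ and $Y=\{0\}$, this is the problem of Blot and Yilmaz \cite{BY1}, who build on Michel \cite{Mi}. Their state space may be infinite-dimensional, but their final constraints are finite in number, which excludes a prescribed final state. With infinitely many constraints some qualification is necessary (Egorov \cite{Eg}), and for measurable controls the standard one is a condition of finite codimension \cite{Fa,LY}. Its use rests on the completeness of the space of controls, a property that the piecewise continuous controls lack. We ask whether the principle survives for these controls and, if not, \emph{where the discontinuities must be allowed to accumulate in order to restore it.}

For an admissible process $(x_0,u_0)$ and a set $\Theta\subset[0,T]$ we use the following assumptions. The first four are those of \cite{BY1}.
\begin{itemize}
\item[(A1)] $g^0,\dots,g^m$ are Fr\'echet differentiable at $x_0(T)$.
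\item[(A2)] $h:=(h^1,\dots,h^q)$ is continuous near $x_0(T)$ and Fr\'echet differentiable at this point.
\item[(A3)] $f^0$ is continuous and has a continuous partial differential $D_2f^0$.
\item[(A4)] $f$ is continuous and has a continuous partial differential $D_2f$.
\item[(A5)] $k$ is strictly differentiable at $x_0(T)$.
\item[(A6,$\Theta$)] For each $\tau\in\Theta$ there is a neighborhood $\mathcal N$ of $(\tau,x_0(\tau))$ such that $f^0$, $f$, $D_2f^0$, $D_2f$ are bounded on $\mathcal N\times U$, and
\[
\lim_{(t,\xi)\to(\tau,x_0(\tau))}\ \sup_{v\in U}\|f(t,\xi,v)-f(\tau,x_0(\tau),v)\|=0.
\]
\end{itemize}
When $f$ does not depend on $t$, this limit is a consequence of the bound on $D_2f$.

Let $R(t,s)$ be the resolvent of $y'=D_2f(t,x_0(t),u_0(t))y$. We set
\begin{equation}\label{phi}
L(t):=Dk(x_0(T))R(T,t),\qquad \varphi(t,v):=L(t)f(t,x_0(t),v).
\end{equation}
The first-order effect on $k$ of a needle of value $v$ placed at $t$ is
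\[
w(t,v):=\varphi(t,v)-\varphi(t,u_0(t)).
\]
We call $C\subset Y$ \emph{finite codimensional} when the closed convex hull $\cco(C\cup F)$ has a nonempty interior for some finite set $F$. We consider two conditions of qualification.
\begin{itemize}
\item[(FC)] The set of the integrals $\int_0^Tw(t,u(t))dt$, for $u$ strongly measurable, is finite codimensional.
\item[(FC,$\Theta$)] $\varphi(\Theta\times U)$ is finite codimensional.
\end{itemize}
The first one is the classical condition. Note that (FC,$\emptyset$) means $\dim Y<\infty$.

Let $\mathcal T$ be the set of the points of $(0,T)\setminus Z$ where $u_0$ is continuous, and let $H(t,\xi,v,p,\lambda_0):=\lambda_0f^0(t,\xi,v)+p\cdot f(t,\xi,v)$. We say that \emph{the principle holds} for $(x_0,u_0)$ when there are $\lambda\in\R^{1+m}$, $\mu\in\R^q$, $\nu\in Y^*$ and a Lipschitz function $p:[0,T]\to E^*$ with the following properties.
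\begin{itemize}
\item[(NN)] $(\lambda,\mu,\nu)\neq0$.
\item[(Si)] $\lambda_\alpha\geq0$ for $0\le\alpha\le m$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for $1\le\alpha\le m$.
\item[(TC)] $p(T)=\sum_\alpha\lambda_\alpha Dg^\alpha(x_0(T))+\sum_\beta\mu_\beta Dh^\beta(x_0(T))+\nu\circ Dk(x_0(T))$.
\item[(AE)] $p'(t)=-D_2H(t,x_0(t),u_0(t),p(t),\lambda_0)$ on $\mathcal T$.
\item[(MP)] $H(t,x_0(t),u_0(t),p(t),\lambda_0)\geq H(t,x_0(t),v,p(t),\lambda_0)$ on $\mathcal T\times U$.
\end{itemize}
We prove four theorems.

\begin{theorem}\label{th1}
Let $(x_0,u_0)$ be a solution of $(\mathcal B_Z)$ which satisfies (A1)--(A5) and (A6,$Z$).\\
{\bf Part (I)} Under (FC,$Z$), the principle holds.\\
{\bf Part (II)} Under (A6,$[0,T]$) and (FC), there is a finite set $Z_1\supset Z$ for which (FC,$Z_1$) is true. Hence the principle holds if $(x_0,u_0)$ is also a solution of $(\mathcal B_{Z_1})$.
\end{theorem}

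If some $\nu\neq0$ satisfies $\nu\cdot w\le0$ on $\mathcal T\times U$, the principle holds with $\lambda=0$ and $\mu=0$, whether or not the process is optimal. We call such a $\nu$ an \emph{abnormal multiplier}. Apart from this case, (FC,$Z$) is the exact condition on $\varphi$.

\begin{theorem}\label{th2}
Let $U$ be separable, $Z$ be finite and $u_0\in PC^0_Z([0,T],U)$. Let $\varphi:[0,T]\times U\to Y$ be bounded, continuous, and continuous in $t$ uniformly with respect to $v$. Assume that (FC,$Z$) is false and that there is no abnormal multiplier. Then there are a Banach space $E$, a problem $(\mathcal B_Z)$ with $m=q=0$ and $k$ of class $C^1$, and a solution $(x_0,u_0)$ of this problem, such that (A1)--(A5) and (A6,$[0,T]$) are fulfilled, (\ref{phi}) gives the mapping $\varphi$, and the principle does not hold.
\end{theorem}

In particular, when $Z=\emptyset$ and $\dim Y=\infty$, the failure occurs for every such $\varphi$ without abnormal multiplier, even for $\varphi(t,v)=v$ on the unit ball of $\ell^2$ with $u_0=0$. To keep piecewise continuous controls, we must therefore assume more. It suffices to restrict the way in which $f$ depends on the control; nothing of this kind is asked of $f^0$.

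\begin{theorem}\label{th3}
Let $U$ be a subset of a Banach space $X$, and let $(x_0,u_0)$ be a solution of $(\mathcal B_\emptyset)$ which satisfies (A1)--(A5).\\
{\bf Part (I)} Let $U$ be bounded and convex. Assume (A6,$\Theta$) and (FC,$\Theta$) for some finite set $\Theta$; this is true under (A6,$[0,T]$) and (FC). Then the principle holds in each of the following cases.
\begin{itemize}
\item[(a)] Every $f(t,\xi,\cdot)$ is affine.
\item[(b)] Every $f(t,\xi,\cdot)$ is a polynomial of degree at most $2$ on each segment of $U$, and $U$ has an interior point or a center of symmetry.
\end{itemize}
{\bf Part (II)} Let $\tau_1,\dots,\tau_n\in[0,T]$ and let $c_1,\dots,c_n$ be interior points of $U$. Assume that $D_3f$ exists near each $(\tau_i,x_0(\tau_i),c_i)$ and is continuous at these points, and that the sum of the ranges of the operators $L(\tau_i)D_3f(\tau_i,x_0(\tau_i),c_i)$ has finite algebraic codimension in $Y$. Then the principle holds.
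\end{theorem}

The last theorem shows that the degree and the shape of $U$ matter in (b), that no bound on the size of $Z_1$ exists in Theorem \ref{th1}, and that its Part (II) needs the uniform limit in (A6).

\begin{theorem}\label{th4}
Let $E=\Omega=Y=\ell^2$, and consider the maximization of $\int_0^Tx_1(t)dt$ under $x'=f(t,x,u)$, $x(0)=x(T)=0$. In each case below, $U$ and $f$ can be chosen so that the process $(0,0)$ satisfies (A1)--(A5) and (FC), but not the principle.
\begin{itemize}
\item[(i)] $U$ is the closed unit ball of $\ell^2$, $f$ is an autonomous polynomial of degree $3$, (A6,$[0,T]$) holds, and $(0,0)$ solves $(\mathcal B_\emptyset)$.
\item[(ii)] $U$ is a closed bounded convex subset of $\ell^1$, $f$ is an autonomous polynomial of degree $2$, (A6,$[0,T]$) holds, and $(0,0)$ solves $(\mathcal B_\emptyset)$.
\item[(iii)] An integer $n$ being given, (A6,$[0,T]$) holds and $(0,0)$ solves $(\mathcal B_Z)$ for every $Z$ with at most $n$ points.
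\item[(iv)] The bounds of (A6,$[0,T]$) hold and $(0,0)$ solves $(\mathcal B_Z)$ for every finite $Z$.
\end{itemize}
\end{theorem}

The proof of the positive results starts from finitely many needles, as in \cite{Mi,BY1}, and removes the error in $k$ by an iteration of the Lyusternik--Graves type \cite{Gr}. A finite-dimensional part of each correction is obtained by thickening fixed needles, so it does not multiply the discontinuities. The rest is obtained on short intervals prepared in advance. Either these intervals accumulate on $Z$, or the control oscillates on them with an amplitude that tends to $0$. Several tools are borrowed. The oscillations come from the chattering lemma of Gamkrelidze \cite{Ga}. The treatment of $h$ by the theorem of Brouwer follows Halkin \cite{Ha}. The use of the theorem of Baire against exact controllability, in Theorem \ref{th2}, is in the spirit of \cite{BMS}. Our results compare with the literature as follows.
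\begin{itemize}
\item In \cite{Mi,BY1}, and in \cite{BY2} where weaker notions of differentiability are used, there are finitely many constraints. For $Z=\emptyset$ and $Y=\{0\}$, Theorem \ref{th1} gives back the conditions (NN)--(MP) of \cite{BY1} under the same assumptions. Theorem \ref{th2} explains why the finiteness cannot simply be exchanged for a qualification.
\item Infinite-dimensional targets are treated in \cite{Fa,LY,KRT} for optimality among all measurable controls, and in \cite{LLZZ} for optimality on a complete metric space. We assume optimality in much smaller classes, which are not complete, and Theorem \ref{th4} shows that the difference is real. We also keep the pointwise assumptions (A1) and (A2) alongside the constraint $k$.
\item In finite dimension, controllability with measurable controls implies controllability with piecewise constant ones under mild assumptions \cite{GS}; see \cite{BT} for a fixed final time. We know of no earlier criterion for the set on which the discontinuities must accumulate in infinite dimension, and of no earlier separation of the degrees $2$ and $3$.
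\end{itemize}
The works \cite{Fa,LY,KRT} cover equations with an unbounded generator and general target sets. We do not treat these, so our theorems do not contain theirs.

\section{Function spaces and finite codimension}
$B(c,\delta)$ is an open ball and $B_Y$ is the closed unit ball of $Y$. When $\pi=\sum_l\alpha_l\delta_{v_l}$ is a finitely supported probability on $U$, we write $f(t,\xi,\pi):=\sum_l\alpha_lf(t,\xi,v_l)$, and likewise for other functions of the control.

\subsection{Controls and processes}
A function from a compact interval into $U$ is piecewise continuous when it has finitely many discontinuities and has one-sided limits in $U$ everywhere. Its range is then relatively compact. $PC^0_Z([0,T],U)$ is the set of the $u:[0,T]\to U$ which are piecewise continuous on every compact interval disjoint from $Z$. Such a $u$ has at most countably many discontinuities, and $\mathcal T$ is open with a countable complement in $[0,T]$.

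In $(\mathcal B_Z)$ we require that $t\mapsto(f^0,f)(t,x(t),u(t))$ be bounded, and the differential equation means $x(t)=\xi_0+\int_0^tf(s,x(s),u(s))ds$. For $Z=\emptyset$ the boundedness is automatic and $x$ is piecewise $C^1$, so we recover the processes of \cite{BY1}.

We denote by $d(u,\tilde u)$ the Lebesgue measure of $\{u\ne\tilde u\}$. A family $(u_s)$ of controls indexed by a metric space is called \emph{continuous} when $s_n\to s$ implies $u_{s_n}\to u_s$ almost everywhere.

\subsection{Finite codimensional sets}
In \cite{LY,LLZZ} one asks that $\cco\, C$ have a nonempty interior in a closed affine subspace of finite codimension. Adding finitely many points shows that such a set is finite codimensional in our sense.

\begin{lemma}\label{lem21}
Let $C\subset Y$ be finite codimensional.
\begin{itemize}
\item[(i)] There are $\Lambda>0$ and a compact set $K$ such that $B_Y$ lies in the closure of $\Lambda\co(C\cup\{0\})+K$.
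\item[(ii)] There is $\eta>0$ with the following property: if $C\subset\Lambda'\,\cco(C'\cup F')+\eta B_Y$ with $\Lambda'>0$ and $F'$ finite, then $C'$ is finite codimensional.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y_0+\rho B_Y\subset\cco(C\cup F)$ with $F$ finite. For (i), take $\Lambda=1/\rho$ and $K=\Lambda(\co(F\cup\{0\})-y_0)$. For (ii), take $\eta=\rho/2$ and set $D:=\Lambda'\,\cco(C'\cup F'\cup F/\Lambda')$. Every $\nu\in Y^*$ of norm $1$ satisfies $\nu\cdot y_0+\rho\le\sup_D\nu+\eta$. By the theorem of Hahn--Banach, $y_0+\eta B_Y\subset D$.
\end{proof}

\section{The needlelike variations}
In this section $(x_0,u_0)$ is admissible for $(\mathcal B_Z)$ and satisfies (A1)--(A5) and (A6,$Z$).

\subsection{Properties of continuity and of differentiability}
We call $G\subset[0,T]\times U$ \emph{tame} when, for some $\rho>0$, the mappings $f^0,f,D_2f^0,D_2f$ are defined and bounded on
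\[
\{(t,\xi,v):(t,v)\in G,\ \|\xi-x_0(t)\|\le\rho\}.
\]
A finite union of tame sets is tame. A continuous mapping is bounded on a neighborhood of a compact set, so every compact subset of $U$ has a neighborhood $U'$ such that $[0,T]\times U'$ is tame. By (A6,$Z$), $O\times U$ is tame for some relatively open set $O\supset Z$ of $[0,T]$. Consequently the graph of $u_0$ is tame. In particular $A(t):=D_2f(t,x_0(t),u_0(t))$ is bounded, and $R(T,\cdot)$ and $L$ are well defined and Lipschitz in operator norm.

\begin{lemma}\label{lem31}
Let $G$ be a tame set containing the graph of $u_0$. Let $\mathcal U_\gamma$ be the set of the $u\in PC^0_Z([0,T],U)$ with graph in $G$ and $d(u,u_0)\le\gamma$. For $\gamma$ small, each $u\in\mathcal U_\gamma$ has a trajectory $x_u$ on $[0,T]$, and $\|x_u-x_0\|_\infty=O(d(u,u_0))$. For $u,\tilde u\in\mathcal U_\gamma$ we set
\[
\Delta(t):=f(t,x_u(t),\tilde u(t))-f(t,x_u(t),u(t)),\qquad \|\Delta\|_*:=\sup_t\Big\|\int_0^t\Delta\Big\|.
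\]
There are a constant $C$ and a function $\omega$ with $\lim_{\gamma\to0}\omega(\gamma)=0$ such that
\begin{itemize}
\item[(i)] $\|x_{\tilde u}-x_u\|_\infty\le C\|\Delta\|_*$;
\item[(ii)] $\|x_{\tilde u}(T)-x_u(T)-\int_0^TR(T,t)\Delta(t)dt\|\le\omega(\gamma)\|\Delta\|_*$;
\item[(iii)] $\|k(x_{\tilde u}(T))-k(x_u(T))-\int_0^TL(t)\Delta(t)dt\|\le\omega(\gamma)\|\Delta\|_*$.
\end{itemize}
If $(u_s)$ is a continuous family in $\mathcal U_\gamma$, then $s\mapsto x_{u_s}$ is continuous for the uniform norm.
\end{lemma}
\begin{proof}
Let $\rho$ and the bound $C'$ come from the tameness of $G$. On the ball of center $x_0(t)$ and radius $\rho$, the mapping $f(t,\cdot,u(t))$ is bounded by $C'$ and $C'$-Lipschitz. So the Cauchy problem has a unique solution as long as this solution stays in the interior of these balls. The lemma of Gronwall gives $\|x_u(t)-x_0(t)\|\le2C'e^{C'T}d(u,u_0)$. For small $\gamma$ this is less than $\rho/2$, and $x_u$ exists on $[0,T]$.

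The difference $y:=x_{\tilde u}-x_u$ satisfies $y(t)=\int_0^t(\Delta+\tilde Ay)$, where
\[
\tilde A(t):=\int_0^1D_2f(t,x_u(t)+\sigma y(t),\tilde u(t))d\sigma,\qquad\|\tilde A\|\le C'.
\]
The lemma of Gronwall gives (i), and the variation of constants gives
\[
y(T)=\int_0^TR(T,t)\big[\Delta(t)+(\tilde A(t)-A(t))y(t)\big]dt.
\]
For (ii) it remains to see that $\int_0^T\|\tilde A-A\|\to0$ as $\gamma\to0$, uniformly in $u$ and $\tilde u$. The integrand is at most $2C'$. Hence we may neglect the set $\{\tilde u\ne u_0\}$ and a small open neighborhood of $Z$. Outside this neighborhood, $(t,x_0(t),u_0(t))$ stays in a compact set. By the continuity of $D_2f$ at the points of this compact set, $\tilde A-A$ tends uniformly to $0$ on what remains.

Assertion (iii) follows from (i), (ii) and (A5), after enlarging $\omega$. The last assertion follows from (i) and dominated convergence.
\end{proof}

\subsection{Oscillating needles}
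We need a form of the chattering lemma with a parameter.

\begin{lemma}\label{lem32}
Let $I$ be a bounded interval, $Q$ a compact metric space, and $\Psi$ a continuous mapping from $\overline I\times Q\times U$ into a Banach space. Let $\pi_s=\sum_l\alpha_l(s)\delta_{v_l}$, $s\in Q$, be probabilities carried by a fixed finite set, with continuous weights. For each $\eta>0$ there is a continuous family $(o_s)_{s\in Q}$ of step functions on $I$, valued in this finite set, such that
\[
\Big\|\int_{I'}\big[\Psi(t,s,o_s(t))-\Psi(t,s,\pi_s)\big]dt\Big\|\le\eta
\]
for all $s$ and all intervals $I'\subset I$. If each $v_l$ is joined to $c$ by a path in $B(c,\delta)$, we can instead take the $o_s$ continuous on $\overline I$, valued in $B(c,\delta)$, and equal to $c$ at both ends.
\end{lemma}
\begin{proof}
Cut $I$ into $n\ge2$ equal cells, and each cell into consecutive pieces of relative lengths $\alpha_l(s)$. Set $o_s=v_l$ on the $l$-th piece. If the variable $t$ of $\Psi$ is frozen on a cell, the integral over this cell vanishes. The $\Psi(\cdot,\cdot,v_l)$ are bounded and uniformly continuous, and at most two cells are only partly covered by $I'$. So the estimate holds for large $n$.

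For the second assertion, fix the paths. On the first and the last $n$-th part of each nonempty piece, let $o_s$ follow the corresponding path from $c$ to $v_l$ and back, with an affine change of time. This modifies $o_s$ on a set of measure at most $2|I|/n$, with values in a fixed compact set, so the estimate holds again for large $n$.

In both constructions, $s'\to s$ implies $o_{s'}(t)\to o_s(t)$ unless $t$ is an end of one of the pieces of $o_s$.
\end{proof}

\subsection{Reserves of directions}
Let $U(c,\delta)$ be the set of the points joined to $c$ by a path in $B(c,\delta)$.

\begin{definition}\label{def33}
Let $\tau\in[0,T]$, $c\in U$, and let $V\subset E$ be bounded and convex with $0\in V$. The triple $(\tau,c,V)$ is a \emph{soft reserve} when, for each $\eta>0$, there is a neighborhood $\mathcal N$ of $(\tau,x_0(\tau))$ with the following property. For each $\delta>0$ there is $\theta>0$ such that, for each $e\in V$, some finitely supported probability $\pi$ on $U(c,\delta)$ satisfies
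\begin{equation}\label{res}
\forall(t,\xi)\in\mathcal N,\quad\|f(t,\xi,\pi)-f(t,\xi,c)-\theta e\|\le\eta\theta.
\end{equation}
It is a \emph{hard reserve} when $\tau\in Z$ and the same holds with $U$ in place of $U(c,\delta)$.
\end{definition}

The pairs $(e,\pi)$ which satisfy (\ref{res}) form a convex set containing $(0,\delta_c)$. Hence, when $V=\co(V^0\cup\{0\})$, it suffices to consider $e\in V^0$. Mixing $\pi$ with $\delta_c$ shows that $\theta$ can be replaced by any smaller positive number. No lower bound on $\theta$ in terms of $\delta$ is required.

\section{Proof of the principle}
Theorems \ref{th1} and \ref{th3} will be deduced from the following result, which is proved in the first five subsections.

\begin{proposition}\label{prop41}
Let $(x_0,u_0)$ be a solution of $(\mathcal B_Z)$ which satisfies (A1)--(A5) and (A6,$Z$). Let $(\tau_i,c_i,V_i)_{1\le i\le n}$, $n\ge0$, be reserves, each designated as soft or as hard, the hard ones having distinct instants. If $\bigcup_iL(\tau_i)V_i$ is finite codimensional, then the principle holds.
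\end{proposition}

The competing trajectories built below are arbitrarily close to $x_0$. By (A1) they satisfy the inequality constraints which are inactive at $x_0(T)$. We give these constraints zero multipliers and omit them. Thus $g^\alpha(x_0(T))=0$ for $1\le\alpha\le m$.

\subsection{The cone of the needles}
We equip $\mathcal Y:=\R^{1+m}\times\R^q\times Y$ with the maximum of the norm of $Y$ and of the absolute values of the real coordinates. We set $\mathcal P:=\R_+^{1+m}\times\{0\}\times\{0\}$ and
\[
\Phi(u):=\big(J(x_u,u)-J(x_0,u_0),\ (g^1,\dots,g^m,h,k)(x_u(T))\big)\in\mathcal Y.
\]
As usual we add the state variable $\int_0^tf^0$. The new vector field is $\hat f:=(f^0,f)$, and we denote by $\hat R$ the resolvent of its linearization. Let $\hat D$ be the differential of $(\sigma,\xi)\mapsto(\sigma+g^0(\xi),(g^1,\dots,g^m,h,k)(\xi))$ at the final point of the process. We set
\[
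W(t,v):=\hat D\hat R(T,t)\big[\hat f(t,x_0(t),v)-\hat f(t,x_0(t),u_0(t))\big].
\]
This mapping is continuous on $\mathcal T\times U$, it is bounded on tame sets, and its component in $Y$ is $w$. We apply Lemma \ref{lem31}(i),(ii) to $\hat f$ and to the pair $(u_0,u)$, and we use (A1), (A2), (A5). For the controls whose graph lies in a fixed tame set, we obtain
\begin{equation}\label{exp}
\Phi(u)=\int_0^TW(t,u(t))dt+o(d(u,u_0)).
\end{equation}

Let $\mathcal K$ be the convex cone generated by $W(\mathcal T\times U)$ and $-\mathcal P$. Suppose that $\mathcal K$ is not dense in $\mathcal Y$. Then some nonzero $(\lambda,\mu,\nu)\in\mathcal Y^*$ is nonpositive on $\mathcal K$, which gives (NN) and (Si); (S$\ell$) is trivial. The functional $(\lambda,\mu,\nu)\hat D\hat R(T,t)$ on $\R\times E$ solves the adjoint equation of the augmented system. Hence it has the form $(\lambda_0,p(t))$, where $p$ satisfies (TC) and (AE). The inequality $(\lambda,\mu,\nu)\cdot W(t,v)\le0$ is (MP).

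\emph{From now on we assume that $\mathcal K$ is dense, and we contradict the optimality.}

\begin{lemma}\label{lem42}
Let $y$ be a continuous mapping from a compact metric space $Q$ into $\mathcal Y$, and let $\eta>0$. There are a list $((t_l,v_l))_{1\le l\le N}$ in $\mathcal T\times U$ and $a\in C^0(Q,\R^N_+)$ such that
\[
\forall s\in Q,\quad\dist\Big(\sum_la_l(s)W(t_l,v_l)-y(s),\mathcal P\Big)\le\eta.
\]
The $t_l$ can be taken distinct and outside a given finite set.
\end{lemma}
\begin{proof}
By density, each point of $Q$ has a neighborhood on which the inequality holds with $\eta/2$, for some list and some constant coefficients. The function $\dist(\cdot,\mathcal P)$ is convex, so a finite partition of unity joins these choices. Since $\mathcal T$ is open and $W$ is continuous on $\mathcal T\times U$, we can then move the $t_l$ slightly.
\end{proof}

\subsection{Choice of the constants}
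Everything in this subsection is fixed before the small parameter $\varepsilon$ is introduced.

\emph{The correcting needles.} The convex hull of $\{0\}\cup\bigcup_iL(\tau_i)V_i$ lies in $\sum_iL(\tau_i)V_i$. We take $\Lambda$ and $K$ from Lemma \ref{lem21}(i), and we apply Lemma \ref{lem42} to the mapping $s\mapsto(0,0,s)$ on $K$, with $\eta=1/16$. We obtain a list $((t_l,v_l))_{1\le l\le N}$ and $M>0$ such that, for each $y\in B_Y$, there are $e_i\in V_i$ and $a\in[0,M]^N$ with
\begin{equation}\label{dec}
\Big\|y-\Lambda\sum_iL(\tau_i)e_i-\sum_la_lw(t_l,v_l)\Big\|<\frac18.
\end{equation}
We choose $\delta_*>0$ so that the following set is tame:
\[
G_1:=\operatorname{graph}(u_0)\cup(O\times U)\cup\Big([0,T]\times\Big(\{v_1,\dots,v_N\}\cup\bigcup_iB(c_i,\delta_*)\Big)\Big).
\]
We set $b:=\sup_{G_1}\|W\|$.

\emph{The reserves.} Let $\eta_0>0$ satisfy $n\Lambda(1+\|L\|_\infty)\eta_0\le1/8$. Let $\mathcal N_i$ be open neighborhoods given by Definition \ref{def33} for $\eta=\eta_0$. We shrink them so that $\|(L(t)-L(\tau_i))e\|\le\eta_0$ for $(t,\xi)\in\mathcal N_i$ and $e\in V_i$. Then (\ref{res}) implies, on $\mathcal N_i$,
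\begin{equation}\label{res2}
\big\|L(t)[f(t,\xi,\pi)-f(t,\xi,c_i)]-\theta L(\tau_i)e\big\|\le\frac{\theta}{8n\Lambda}.
\end{equation}
We choose $\sigma_i\in\mathcal T$, distinct from one another and from the $t_l$, with $(\sigma_i,x_0(\sigma_i))\in\mathcal N_i$. For a hard reserve we also require $\sigma_i\in O$.

\emph{The amplitudes.} For each integer $\iota\ge1$, let $\theta^{(\iota)}$ be a value of $\theta$ which suits all the reserves for $\delta=\delta_*/\iota$. Choose integers $0=j_1<j_2<\cdots$ with $2^{-j_\iota}/\theta^{(\iota)}\le2^{-\iota}$ for $\iota\ge2$. For $j_\iota\le j<j_{\iota+1}$ we set $\delta_j:=\delta_*/\iota$ and $\theta_j:=\theta^{(\iota)}$. Then
\begin{equation}\label{len}
\delta_j\to0,\qquad\ell_j:=\frac{\Lambda2^{-j}}{\theta_j},\qquad\ell:=\sum_{j\ge0}\ell_j<\infty.
\end{equation}
We fix $j_*$ such that $\ell':=\sum_{j\ge j_*}\ell_j$ satisfies $nb\ell'\le1/4$. We set $C_0:=2NM+n\ell$, and we fix $\kappa>0$ with $\kappa(1+2bC_0)\le1/2$.

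\emph{The improving needles.} Let $Q:=[-1,1]^q$, a single point if $q=0$, and let $\mathbf 1:=(1,\dots,1)\in\R^{1+m}$. Lemma \ref{lem42} provides a second list $((t'_l,v'_l))_l$, whose instants differ from the $t_l$ and the $\sigma_i$, and continuous functions $a'_l\ge0$ on $Q$, such that
\begin{equation}\label{imp}
\dist\Big(\sum_la'_l(s)W(t'_l,v'_l)+\kappa\ell\sum_iW(\sigma_i,c_i)-(\mathbf 1,s,0),\mathcal P\Big)\le\frac\kappa4.
\end{equation}
The set $G_2:=G_1\cup\bigcup_l([0,T]\times\{v'_l\})$ is tame.

\subsection{The first variation}
Let $\varepsilon>0$ be small, $r:=\kappa\varepsilon$ and $r_j:=2^{-j}r$. For $s\in Q$ we define $u^0_s$ by giving it the value
\begin{itemize}
\item $v'_l$ on $[t'_l,t'_l+\varepsilon a'_l(s))$;
\item $c_i$ on $I_i:=[\sigma_i,\sigma_i+r\ell)$;
\item $c_i$ on $I'_i:=(\tau_i,\tau_i+r\ell')$ when the $i$-th reserve is hard, with the convention $I'_i:=(T-r\ell',T)$ if $\tau_i=T$;
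\item $u_0(t)$ elsewhere.
\end{itemize}
For small $\varepsilon$, these intervals and the $[t_l,t_l+2Mr)$ are pairwise disjoint and lie in $[0,T]$. Moreover $I_i\cup I'_i\subset O$ for a hard reserve.

We now define disjoint intervals $I_{i,j}$ of length $r\ell_j$, $j\ge0$. For a soft reserve they are consecutive and fill $I_i$ from left to right. For a hard reserve we do the same when $j<j_*$, whereas the $I_{i,j}$ with $j\ge j_*$ are consecutive in $I'_i$ and accumulate at $\tau_i$.

All the controls below have their graph in $G_2$, and they differ from $u_0$ only on the intervals just listed, whose total length is $O(\varepsilon)$. So Lemma \ref{lem31} applies to them with $\gamma=O(\varepsilon)$. For small $\varepsilon$, their trajectories satisfy $(t,x(t))\in\mathcal N_i$ on every $I_{i,j}$. The symbols $o(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $s$ and $j$.

The intervals $I'_i$ contribute at most $nb\ell'r\le r/4$ to the norm of $\int_0^TW(t,u^0_s(t))dt$. On the other intervals we use the continuity of $W$ and (\ref{imp}). With (\ref{exp}) we get, for small $\varepsilon$,
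\begin{equation}\label{init}
\dist\big(\Phi(u^0_s)-\varepsilon(\mathbf 1,s,0),\mathcal P\big)\le\frac r2+o(\varepsilon)\le r.
\end{equation}

\subsection{The corrections}
\begin{lemma}\label{lem43}
For small $\varepsilon$ there are continuous families $(u^j_s)_{s\in Q}$ in $PC^0_Z([0,T],U)$, $j\ge0$, with trajectories $x^j_s$, such that:
\begin{itemize}
\item[(a)] $u^{j+1}_s$ is obtained from $u^j_s$ by two modifications. The thickness of the needle of value $v_l$ which starts at $t_l$, initially zero, is increased by a continuous function of $s$ valued in $[0,Mr_j]$. On $I_{i,j}$ the constant $c_i$ is replaced by a step function if the reserve is hard; if it is soft, $c_i$ is replaced by a continuous function valued in $B(c_i,\delta_j)$ and equal to $c_i$ at both ends.
\item[(b)] $\|k(x^j_s(T))\|\le r_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$, (b) follows from (\ref{init}). Assume that $(u^j_s)$ is built. By (A5), $k$ is Lipschitz near $x_0(T)$. So $y(s):=-k(x^j_s(T))/r_j$ is continuous from $Q$ into $B_Y$.

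Each point of $Q$ has a neighborhood on which (\ref{dec}) holds for $y(s)$ with constant $e_i$ and $a$. To each of these $e_i$ we attach a probability which satisfies (\ref{res}) on $\mathcal N_i$ with $\eta_0$, $\delta_j$ and $\theta_j$. The conditions (\ref{dec}) and (\ref{res}) are convex. Hence a finite partition of unity provides continuous functions $a(s)\in[0,M]^N$ and $e_i(s)\in V_i$ which satisfy (\ref{dec}) for $y(s)$. It also provides probabilities $\pi_{i,s}$ which satisfy (\ref{res}) for $e_i(s)$; they are carried by a finite set independent of $s$ and have continuous weights.

We thicken the $l$-th needle by $r_ja_l(s)$. On $I_{i,j}$ we use the functions of Lemma \ref{lem32} for $\pi_{i,s}$, for the tolerance $r_j/(8n)$, and for
\[
\Psi(t,s,v):=\big(f(t,x^j_s(t),v),\,L(t)f(t,x^j_s(t),v)\big).
\]
We take step functions for a hard reserve and continuous functions for a soft one. This defines a continuous family $(u^{j+1}_s)$ which satisfies (a).

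Let $\Delta$ be the function of Lemma \ref{lem31} for $u=u^j_s$ and $\tilde u=u^{j+1}_s$. On the part added to the $l$-th needle we have $L(t)\Delta(t)=w(t_l,v_l)+o(1)$, because $t_l\in\mathcal T$. Since $\theta_j|I_{i,j}|=\Lambda r_j$, Lemma \ref{lem32} and (\ref{res2}) give
\[
\Big\|\int_{I_{i,j}}L(t)\Delta(t)dt-\Lambda r_jL(\tau_i)e_i(s)\Big\|\le\frac{r_j}{8n}+\frac{r_j}{8n}.
\]
Together with (\ref{dec}), this yields
\begin{equation}\label{step}
\Big\|\int_0^TL(t)\Delta(t)dt+k(x^j_s(T))\Big\|\le\Big(\frac38+o(1)\Big)r_j.
\end{equation}

For each interval $I'\subset I_{i,j}$, Lemma \ref{lem32} and (\ref{res}) give
\[
\Big\|\int_{I'}\Delta\Big\|\le\frac{r_j}{8n}+\Lambda r_j\Big(\sup_{e\in V_i}\|e\|+\eta_0\Big).
\]
The parts added to the needles have total length at most $NMr_j$, and $\Delta$ is bounded by the tameness of $G_2$. Hence $\|\Delta\|_*\le C_1r_j$ with $C_1$ independent of $\varepsilon$, $j$ and $s$. This is the reason for using $\|\cdot\|_*$: the ratio $|I_{i,j}|/r_j=\Lambda/\theta_j$ need not be bounded.

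By Lemma \ref{lem31}(iii) and (\ref{step}), $\|k(x^{j+1}_s(T))\|\le(3/8+o(1))r_j$. This is at most $r_{j+1}$ when $\varepsilon$ is below a threshold which does not depend on $j$.
\end{proof}

\subsection{End of the proof of Proposition \ref{prop41}}
Let $u_s$ be the control obtained after all the modifications. It coincides with $u^{j+1}_s$ on $I_{i,j}$, and its $l$-th correcting needle has the limit thickness, which is at most $2Mr$.

For a soft reserve, $u_s$ is continuous on $I_i$, and it tends to $c_i$ at the right end of $I_i$ since $\delta_j\to0$. For a hard reserve, the new discontinuities accumulate at most at $\tau_i\in Z$. Therefore $u_s\in PC^0_Z([0,T],U)$. Its graph lies in $G_2$; let $x_s$ be its trajectory. We have
\[
d(u_s,u^j_s)\le2NMr_j+nr\sum_{j'\ge j}\ell_{j'}.
\]
By Lemma \ref{lem31}(i), $x^j_s\to x_s$ uniformly in $t$ and $s$. So $s\mapsto x_s$ is continuous, and $k(x_s(T))=0$ for all $s\in Q$.

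The controls $u_s$ and $u^0_s$ differ on a set of measure at most $C_0r$, above which both graphs lie in $G_1$. From (\ref{exp}) and (\ref{init}) we get, for small $\varepsilon$,
\begin{equation}\label{fin}
\dist\big(\Phi(u_s)-\varepsilon(\mathbf 1,s,0),\mathcal P\big)\le r+2bC_0r+o(\varepsilon)\le\frac\varepsilon2+o(\varepsilon)<\varepsilon.
\end{equation}
Hence $s\mapsto s-h(x_s(T))/\varepsilon$ maps $Q$ into $Q$, and it is continuous by (A2). The theorem of Brouwer provides $s$ with $h(x_s(T))=0$. By (\ref{fin}), the first $1+m$ coordinates of $\Phi(u_s)$ are positive. Thus $(x_s,u_s)$ is admissible for $(\mathcal B_Z)$ and $J(x_s,u_s)>J(x_0,u_0)$. This contradiction proves Proposition \ref{prop41}.

\subsection{Proof of Theorem \ref{th1}}
Fix $c\in U$ and set
\begin{equation}\label{V}
V_\tau:=\co\{f(\tau,x_0(\tau),v)-f(\tau,x_0(\tau),c):v\in U\}.
\end{equation}
By (A6,$Z$), $(\tau,c,V_\tau)$ is a hard reserve for each $\tau\in Z$: take $\theta=1$ and $\pi=\delta_v$. We have
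\[
\varphi(Z\times U)\subset2\co\Big(\bigcup_{\tau\in Z}L(\tau)V_\tau\cup\varphi(Z\times\{c\})\Big).
\]
So $\bigcup_{\tau\in Z}L(\tau)V_\tau$ is finite codimensional by Lemma \ref{lem21}(ii), and Part (I) follows from Proposition \ref{prop41}.

For Part (II), let $C$ be the set of (FC) and let $\eta$ be given by Lemma \ref{lem21}(ii). Under (A6,$[0,T]$), the mapping $t\mapsto\varphi(t,\cdot)$ is continuous for the uniform norm. Hence there is a finite set $Z_1\supset Z$ such that each $\varphi(t,v)$ is within $\eta/(2T)$ of $\varphi(Z_1\times U)$. With $y_1:=-T^{-1}\int_0^T\varphi(t,u_0(t))dt$, we obtain
\[
C\subset2T\,\cco\big(\varphi(Z_1\times U)\cup\{y_1\}\big)+\eta B_Y.
\]
This proves (FC,$Z_1$).

\subsection{Proof of Theorem \ref{th3}}
We use Proposition \ref{prop41} with $Z=\emptyset$ and with soft reserves only.

\emph{Part (I).} By the previous subsection, it suffices to find $c$ such that the triples $(\tau,c,V_\tau)$ of (\ref{V}), $\tau\in\Theta$, are soft reserves. In case (a), $c$ is arbitrary. In case (b), $c$ is an interior point or the center of $U$. Let $\delta>0$. Since $U$ is bounded and convex, there is $\rho\in(0,1)$ such that, for all $v\in U$, the point $v_+:=c+\rho(v-c)$ belongs to $U(c,\delta)$, and in case (b) so does $v_-:=c-\rho(v-c)$. We set
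\[
\text{(a)}\quad\pi:=\delta_{v_+},\ \ \theta:=\rho;\qquad\quad
\text{(b)}\quad\pi:=\frac{1+\rho}2\delta_{v_+}+\frac{1-\rho}2\delta_{v_-},\ \ \theta:=\rho^2.
\]
Every polynomial $P$ of one variable and of degree at most $2$ satisfies
\[
\frac{1+\rho}2P(\rho)+\frac{1-\rho}2P(-\rho)-P(0)=\rho^2(P(1)-P(0)).
\]
So in both cases we have, for all $(t,\xi)$,
\[
f(t,\xi,\pi)-f(t,\xi,c)=\theta\,[f(t,\xi,v)-f(t,\xi,c)].
\]
Then (A6,$\Theta$) gives (\ref{res}) on a neighborhood which depends neither on $\delta$ nor on $v$.

\emph{Part (II).} Let $A_i:=D_3f(\tau_i,x_0(\tau_i),c_i)$ and $V_i:=A_iB_X$. Given $\eta$, choose $\mathcal N$ and $\rho>0$ such that $c_i+\rho B_X\subset U$ and $\|D_3f-A_i\|\le\eta$ on $\mathcal N\times(c_i+\rho B_X)$. Let $0<\theta<\min\{\rho,\delta\}$ and $e=A_iv$ with $v\in B_X$. By the mean value inequality, the Dirac measure at $c_i+\theta v$ satisfies (\ref{res}). So $(\tau_i,c_i,V_i)$ is a soft reserve. By the open mapping theorem, $\sum_iL(\tau_i)V_i+\co F$ contains a ball for some finite set $F$. This sum lies in $(n+1)\co(\bigcup_iL(\tau_i)V_i\cup F)$, so Proposition \ref{prop41} applies.

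\section{Proof of the negative results}
\subsection{Proof of Theorem \ref{th2}}
We approximate $\varphi$ by mappings $\varphi_j$ for which the controls of $PC^0_Z$ reach only a meager set. Then we build a constraint whose differential involves $\varphi$, but whose values involve only the $\varphi_j$.

\emph{The approximations.} Fix $j\ge1$. Choose a finite set $\Theta_j\supset Z$ and a continuous partition of unity $(\beta_\tau)_{\tau\in\Theta_j}$ on $[0,T]$ such that $\beta_\tau=1$ near $\tau$ and
\[
\beta_\tau(t)\ne0\ \Longrightarrow\ \sup_v\|\varphi(t,v)-\varphi(\tau,v)\|\le8^{-j}/2.
\]
Since $U$ is a separable metric space, there are a countable locally finite continuous partition of unity $(\chi_{j,l})_l$ on $U$ and points $v_{j,l}$ such that
\[
\chi_{j,l}(v)\ne0\ \Longrightarrow\ \max_{\tau\in\Theta_j}\|\varphi(\tau,v)-\varphi(\tau,v_{j,l})\|\le8^{-j}/2.
\]
We set $\varphi_j(t,v):=\sum_{\tau,l}\beta_\tau(t)\chi_{j,l}(v)\varphi(\tau,v_{j,l})$. This mapping has the continuity properties assumed of $\varphi$, and $\|\varphi_j-\varphi\|_\infty\le8^{-j}$.

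\emph{A meager cone.} Let $(y_n)$ enumerate all the vectors $\varphi(\tau,v_{j,l})$, $\tau\in\Theta_j$, and all the vectors $-\int_0^T\varphi_j(t,u_0(t))dt$. The sets
\[
D_n:=\cco\big(\varphi(Z\times U)\cup\{0,y_1,\dots,y_n\}\big)
\]
are nowhere dense because (FC,$Z$) is false. So $\Gamma:=\bigcup_nnD_n$ is a meager convex cone. By the theorem of Baire there is $z\in Y$ with $-z\notin\Gamma$.

Let $u\in PC^0_Z([0,T],U)$ and $j\ge1$. On a neighborhood of $Z$ we have $\varphi_j(t,u(t))\in\co\varphi(Z\times U)$. Outside this neighborhood, $u$ stays in a compact set, on which only finitely many $\chi_{j,l}$ are nonzero. Hence $\varphi_j(t,u(t))$ stays in a single $D_n$, and
\begin{equation}\label{Gam}
\int_0^T[\varphi_j(t,u(t))-\varphi_j(t,u_0(t))]dt\in\Gamma.
\end{equation}

\emph{The problem.} Let $\varrho(t,v)$ be the minimum of $1$ and of the distance from $(t,v)$ to the graph of $u_0$, for the sum metric. It is positive when $t\in\mathcal T$ and $v\ne u_0(t)$. We take $\Omega=E:=\R\times Y\times c_0(Y)$, with points $(\sigma,y,\zeta)$, and
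\[
f(t,v):=\Big(\varrho(t,v),\ \varphi(t,v),\ \big(4^j(\varphi_j-\varphi)(t,v)\big)_{j\ge1}\Big),\qquad\xi_0:=-\int_0^Tf(t,u_0(t))dt.
\]
The $j$-th term of the last component has norm at most $2^{-j}$. So $f$, which does not depend on the state, satisfies (A4) and (A6,$[0,T]$) with $f^0:=0$. We have $x_0(T)=0$ and $R=id_E$.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Set $\psi_1(\sigma):=\psi(2\sigma)$ and $\psi_j(\sigma):=\psi(2^j\sigma)-\psi(2^{j-1}\sigma)$ for $j\ge2$. Each $\psi_j$ vanishes near $0$, takes its values in $[0,1]$, and $\|\psi'_j\|_\infty=O(2^j)$. For $\sigma>0$, finitely many $\psi_j(\sigma)$ are nonzero and their sum is $1$. We set
\[
g^0(\sigma,y,\zeta):=\sigma,\qquad k(\sigma,y,\zeta):=y+\sum_{j\ge1}4^{-j}\psi_j(\sigma)\zeta_j+\sigma^2z.
\]
The series and the series of its differentials converge uniformly on bounded sets. Hence $k$ is of class $C^1$, and $Dk(0)$ is the projection on $Y$. Thus (\ref{phi}) gives the mapping $\varphi$.

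\emph{Optimality.} Let $u\in PC^0_Z([0,T],U)$ have the trajectory $x$. The value of the criterion is $\sigma=\int_0^T\varrho(t,u(t))dt\ge0$. If $\sigma>0$, then by (\ref{Gam})
\[
k(x(T))=\sum_j\psi_j(\sigma)\int_0^T[\varphi_j(t,u(t))-\varphi_j(t,u_0(t))]dt+\sigma^2z\in\Gamma+\sigma^2z,
\]
and this set does not contain $0$. So the criterion vanishes on all admissible processes, and $(x_0,u_0)$ is a solution.

\emph{Failure of the principle.} Conditions (TC) and (AE) give $p=(\lambda_0,\nu,0)$. Then (MP) reads $\lambda_0\varrho+\nu\cdot w\le0$ on $\mathcal T\times U$. Since $\lambda_0\varrho\ge0$ and there is no abnormal multiplier, $\nu=0$. We have $Y\ne\{0\}$ because (FC,$Z$) is false, so the absence of an abnormal multiplier also forces $U$ to have at least two points. Therefore $\varrho$ takes a positive value on $\mathcal T\times U$, and $\lambda_0=0$. This contradicts (NN).

\subsection{Proof of Theorem \ref{th4}}
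Let $(b_l)$ be a sequence of finitely supported vectors which is dense in the unit ball of $\ell^2$. We denote by $|b_l|$ the coordinatewise absolute value, and we set $z:=(2^{-i})_{i\ge1}$. In cases (i), (iii) and (iv), $U$ is the closed unit ball of $\ell^2$ and
\[
\Pi(v):=\sum_lv_l^2\,\big[(1-v_l)|b_l|+v_lb_l\big].
\]
In case (ii), $U:=\{v\in\ell^1:v\ge0,\ \|v\|_1\le1\}$, and the factor $v_l^2$ is replaced by $v_l$. Then $\Pi$ is a continuous polynomial, of degree $3$ or $2$ respectively. It vanishes at $0$ and sends the $l$-th unit vector to $b_l$. For $v\in U$, \emph{its $l$-th term has nonnegative coordinates as soon as $v_l\le1/2$.}

Let $(\chi_i)_{i\ge1}$ be a sequence in $C^0([0,T],[0,1])$ with $\inf_i\int_0^T\chi_i>0$, in which every term is repeated infinitely often. Let $\mathsf M(t)$ be the diagonal operator with entries $\chi_i(t)$; it is bounded and strongly continuous in $t$. We set
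\[
f(t,\xi,v):=\mathsf M(t)\Pi(v)+\|\xi\|^2z.
\]
Assumptions (A1)--(A5) and the bounds of (A6,$[0,T]$) hold for the process $(0,0)$. If the sequence $(\chi_i)$ contains only finitely many distinct functions, $\mathsf M$ is continuous in norm and the whole of (A6,$[0,T]$) holds. We have $w(t,v)=\mathsf M(t)\Pi(v)$. The diagonal operator $\int_0^T\mathsf M$ is invertible, so the integrals of $w$ along constant controls are already dense in a ball. This proves (FC).

Suppose that the principle holds. By (MP), $p(t)\cdot\mathsf M(t)b_l\le0$ for all $l$, so $\chi_ip_i=0$ for all $i$. By (AE), $p_1'=-\lambda_0$ and the other $p_i$ are constant. Each $p_i$ is thus affine and vanishes on an interval. Hence $p=0$, $\lambda_0=0$ and $\nu=p(T)=0$, which contradicts (NN).

We claim that \emph{$(0,0)$ solves $(\mathcal B_Z)$ whenever $Z$ does not meet the support of some term $\chi$ of the sequence.} Let $(x,u)$ be admissible. The set $u(\operatorname{supp}\chi)$ is relatively compact, so there is $l_0$ such that $u_l(t)\le1/2$ for $l>l_0$ and $t\in\operatorname{supp}\chi$. Choose an index $i$ with $\chi_i=\chi$ outside the supports of $b_1,\dots,b_{l_0}$. The $i$-th coordinate of $\mathsf M(t)\Pi(u(t))$ is then nonnegative on $[0,T]$, and
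\[
0=x_i(T)\ge2^{-i}\int_0^T\|x(t)\|^2dt.
\]
So $x=0$ and the criterion vanishes. The claim is proved.

It remains to choose the $\chi_i$. For (i) and (ii) we take $\chi_i=1$. For (iii) we use $n+1$ nonzero functions with disjoint supports. For (iv), consider the finite unions of open intervals with rational ends and with total length at most $T/2$. For each of these countably many sets, we use one function which vanishes on it and whose integral is at least $T/4$. Every finite $Z$ lies in such a set. Theorem \ref{th4} is proved.

\begin{remark}
{\rm In Theorem \ref{th1}, (A5) cannot be weakened to the assumption (A2) made on $h$. Take $E=\R\times\ell^2$ with points $\xi=(\sigma,y)$, $Y=\ell^2$, $U=B_E$, $f=v$, $f^0=0$, $\xi_0=0$, $g^0=\sigma$ and $m=q=0$. With $\psi$ as in Subsection 5.1 and $z=(2^{-i})_i$, set $k(0):=0$ and
\[
k(\xi):=\Big(\psi\big(\|\xi\|^{-2}\|(y_l)_{l\ge i}\|\big)\,y_i\Big)_{i\ge1}+\|\xi\|^2z.
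\]
The first term is continuous, finitely supported, and within $2\|\xi\|^2$ of $y$. So $k$ is continuous, it is Fr\'echet differentiable at $0$ with $Dk(0)\xi=y$, and it vanishes only at $0$. The process $(0,0)$ is therefore optimal for every $Z$, and (FC,$Z$) holds when $Z\ne\emptyset$. But (MP) forces $p=(\lambda_0,\nu)$ to be zero.}
\end{remark}

\begin{thebibliography}{99}
\bibitem{BMS} J.M. Ball, J.E. Marsden and M. Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.
\bibitem{BY1} J. Blot and H. Yilmaz, \emph{On the proof of Michel of the maximum Pontryagin principle}, arXiv preprint, April 2019.
\bibitem{BY2} J. Blot and H. Yilmaz, \emph{Pontryagin principle and envelope theorem}, arXiv:2206.13313.
\bibitem{BT} L. Bourdin and E. Tr\'elat, \emph{Robustness under control sampling of reachability in fixed time for nonlinear control systems}, arXiv:2006.10983.
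\bibitem{Eg} Yu.V. Egorov, \emph{Necessary conditions for optimal control in Banach spaces}, Mat. Sb. (N.S.) 64(106) (1964), 79--101.
\bibitem{Fa} H.O. Fattorini, \emph{Infinite Dimensional Optimization and Control Theory}, Cambridge University Press, Cambridge, 1999.
\bibitem{Ga} R.V. Gamkrelidze, \emph{Principles of Optimal Control Theory}, Plenum Press, New York, 1978.
\bibitem{GS} K.A. Grasse and H.J. Sussmann, \emph{Global controllability by nice controls}, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, 33--79.
\bibitem{Gr} L.M. Graves, \emph{Some mapping theorems}, Duke Math. J. 17 (1950), 111--114.
\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.
\bibitem{KRT} M.I. Krastanov, N.K. Ribarska and Ts.Y. Tsachev, \emph{A Pontryagin maximum principle for infinite-dimensional problems}, SIAM J. Control Optim. 49 (2011), 2155--2182.
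\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, Boston, 1995.
\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, \emph{Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems}, arXiv:2102.00652.
\bibitem{Mi} P. Michel, \emph{Une d\'emonstration \'el\'ementaire du principe du maximum de Pontryaguine}, Bull. Math. \'Economiques 14 (1977), 9--23.
\end{thebibliography}
\end{document}
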